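\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A\!}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Class of Variance-Reduced Bregman Methods and the Complexity of Relatively Smooth Convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Relative smoothness extends gradient methods to objectives, such as Poisson and mixture likelihoods, whose curvature is controlled by a kernel $h$ rather than by a norm.
On an average of $n$ convex and relatively smooth functions, the Bregman gradient method makes some number $N$ of passes over the data, hence $nN$ gradient queries.
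The known worst-case guarantee for variance reduction is about $n+\chi N$, where $\chi$ is the condition number of $h$, and $\chi$ is very large for the kernels of interest.
In this paper, we determine the true dependence on $\chi$.
We give a method that needs $O(n+N\log\chi)$ queries in any dimension, up to a logarithm on the term $n$.
Its mirror map is a sum of $O(\log\chi)$ dilated copies of $h$.
We also prove that every randomized algorithm, even with full knowledge of $h$, needs $\Omega(n+N\min\{n,\log\chi\})$ queries once $\chi$ exceeds a fixed power of $N$.
In particular, under relative smoothness alone, the full-batch method is optimal.
Applications to mixture weights and to the entropy kernel are also presented.
\end{abstract}

\section{Introduction}

Many estimation problems have a convex loss whose gradient is not Lipschitz with any useful constant.
Examples include Poisson inverse problems and the estimation of mixture weights.
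We write these tasks as the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}~ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $\X\subset\mathbb{R}^d$ is closed and convex.
For a differentiable $g$, let $D_g(x,y):=g(x)-g(y)-\ip{\nabla g(y)}{x-y}$.
The curvature of the problem is measured against a known convex kernel $h$: for all $x,y\in\X$,
\begin{equation}\label{eq:rel}
0\le D_{f_i}(x,y)\le L\,D_h(x,y)\qquad\text{and}\qquad D_f(x,y)\ge\mu\,D_h(x,y),
\end{equation}
with $0\le\mu\le L$ and $\kappa:=L/\mu\in[1,\infty]$.
The standard algorithm for~\eqref{eq:problem} is the Bregman gradient method \citep{birnbaum,bbt,lfn},
\begin{equation}\label{eq:bgd}
x_{t+1}=\argmin_{x\in\X}~\big\{\ip{\nabla f(x_t)}{x}+L\,D_h(x,x_t)\big\}.
\end{equation}
If a minimizer $x^\star$ satisfies $D_h(x^\star,x_0)\le D$, then $f(x_t)-f(x^\star)\le\eps$ as soon as $t\ge N$ \citep[Theorem~3.1]{lfn}, where
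\begin{equation}\label{eq:N}
N:=\kappa\log(1+\mu D/\eps)\quad\text{if }\mu>0,\qquad N:=LD/\eps\quad\text{if }\mu=0 .
\end{equation}
This count does not involve the condition number $\chi$ of $h$ on $\X$, which is the reason for using~\eqref{eq:rel}.

Two difficulties appear when $n$ is large: (a) the method~\eqref{eq:bgd} costs $nN$ component gradients; and (b) the known guarantees for variance reduction, which lowers this cost to about $n+N$ for a Euclidean kernel, bring back a factor polynomial in $\chi$.
Whether that factor can be removed has remained open.
We show that it can be reduced to $\log\chi$ and no further.

\subsection{Prior Work}
For a Euclidean kernel, SVRG \citep{svrg} and SAGA \citep{saga} need $O((n+\kappa)\log(1/\eps))$ queries.
Accelerated rates and matching lower bounds are given by \citet{katyusha} and \citet{ws}.
Extensions to other norms require Lipschitz gradients in that norm, which~\eqref{eq:rel} does not provide.

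Stochastic mirror descent under relative smoothness is analyzed by \citet{hr} and \citet{deh} under bounds on the noise.
\citet{lepriol} show that such bounds can fail in simple exponential families.
The closest work to ours is the Bregman SAGA method of \citet{deh}.
It needs $O((n+G\kappa)\log(1/\eps))$ queries, where the gain $G$ measures how far the divergences of the conjugate of $h$ are from a fixed quadratic.
The gain can be small near the solution, but its general bound is $\chi$.
The incremental method of \citet{latafat} needs no such constant, but its guarantee does not improve on the order $nN$.
For nonconvex objectives, \citet{zhang} obtains rates that are polynomial in a local condition number of the kernel.

On the side of lower bounds, \citet{dtab} prove that~\eqref{eq:bgd} is optimal when $n=1$ and $\mu=0$.
Their result covers methods that form linear combinations of gradients and access $h$ through its mirror maps.
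\citet{ao} rule out acceleration for the entropy kernel, also for a single function.
We know of no lower bound for convex finite sums under~\eqref{eq:rel} beyond these and the Euclidean ones.

Our algorithms reuse the anchor of \citet{svrg}, dual averaging \citep{nesterov,xiao}, and the decreasing regularization of \citet{azh}.
The property of $h$ that we need is the triangle scaling inequality of \citet{hrx}.
Bounding a martingale through a convex potential, as in Lemma~\ref{lem:noise}, goes back to \citet{pisier}.
Our lower bound reveals a hidden object one piece at a time, as do \citet{ws}, although the construction is different.

\subsection{Contributions}
We characterize the number of component gradients needed to solve~\eqref{eq:problem}. Our results are the following.
\begin{itemize}
\item We introduce the \emph{dilated kernel}, a sum of $O(\log\chi)$ copies of $h$ rescaled about the anchor. Every relatively smooth convex function satisfies a cocoercivity inequality with respect to it. The resulting method needs $O(n\log(LD/\eps)+N\log\chi)$ queries, so the factor $\chi$ is replaced by its logarithm.
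\item We show that a logarithmic dependence on $\chi$ is also possible with $O(N)$ ordinary mirror steps. This variant uses minibatches and pays an extra factor $\min\{\kappa,LD/\eps\}$ on the second term.
\item We prove a lower bound $\Omega(n+N\min\{n,\log\chi\})$ for all randomized algorithms, when $\chi$ is at least a fixed power of $N$. It matches the upper bounds except for the logarithm on the additive term $n$. When $\log\chi\ge n$, the complexity is exactly of order $nN$.
\item We show that the obstruction is present for the negative entropy on a simplex of large dimension.
\end{itemize}

Section~\ref{sec:alg} describes the methods and Section~\ref{sec:main} states the results.
Section~\ref{sec:sketch} gives the auxiliary lemmas and outlines the arguments.
Section~\ref{sec:app} treats two examples. Complete proofs are in the Appendix.

\section{Variance-Reduced Bregman Algorithms}\label{sec:alg}

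We first define the mirror map and then the class of methods.

\subsection{Control Variates and the Dilated Kernel}
Given an anchor $y$, SVRG estimates $\nabla f(x)$ by $\nabla f(y)+a$, where $a=\nabla f_i(x)-\nabla f_i(y)$.
The vector $a$ collects curvature along the whole segment from $y$ to $x$.
A mirror step at $x$ is damped only by the curvature of $h$ near $x$, which may be $\chi$ times smaller.
We therefore use a mirror map whose curvature at $x$ contains that of $h$ at all scales of the segment.

For $\rho\in(0,1/2]$, set $\theta:=1-\rho$, $J:=\lceil\rho^{-1}\log(\chi/\rho)\rceil$ and $\Lambda_\rho:=J+1$.
The dilated kernel at $y\in\X$ is
\begin{equation}\label{eq:R}
R_{y,\rho}(x):=D_h(x,y)+\sum_{j=0}^{J-1}\theta^{-j}\,D_h\big(y+\theta^j(x-y),\,y\big).
\end{equation}
It is convex, it does not involve the data, and it is separable whenever $h$ is.

\subsection{Dilated and Minibatch Methods}
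An epoch takes an anchor $y$ and functions $F_1,\dots,F_n$, with average $F$, that satisfy~\eqref{eq:rel} with constants $L'$ and $\mu'>0$.
Write $\kappa':=L'/\mu'$.
Table~1 lists two inner loops. All indices are drawn independently and uniformly from $[n]:=\{1,\dots,n\}$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Table 1: Inner loops.}\\[4pt]
\textbf{1. Dilated.} Set $T=\lceil8\kappa'\Lambda_{1/8}\rceil$. For $t=1,\dots,T$, compute
\[
z_t=\argmin_{z\in\X}\Big\{\Big\langle \tfrac78\,t\,\nabla F(y)+\sum_{s<t}a_s,\;z\Big\rangle+L'R_{y,1/8}(z)\Big\},
\]
then draw $i_t$ and set $a_t=\nabla F_{i_t}(z_t)-\nabla F_{i_t}(y)$.\\[4pt]
\textbf{2. Minibatch.} Set $T=\lceil16\kappa'\rceil$, $b=\lceil32\kappa'\Lambda_{1/192}\rceil$ and $z_0=y$.
For $t=0,\dots,T-1$, let $\hat a_t$ be the average of $\nabla F_i(z_t)-\nabla F_i(y)$ over $b$ fresh indices, and compute
\[
z_{t+1}=\argmin_{z\in\X}\big\{\ip{\tfrac78\nabla F(y)+\hat a_t}{z}+2L'D_h(z,z_t)\big\}.
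\]
Both loops return a point $y^+$ chosen uniformly among $z_1,\dots,z_T$.
\end{minipage}}
\end{center}

The outer loop is common to both variants, and it covers $\mu=0$ and $\mu>0$ at once.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Variance-reduced Bregman methods.}
\begin{enumerate}
\item \textbf{Input:} $x_0$, $L$, $\mu$, $\chi$ and a number of epochs $K$.
\item Compute $y_0=\argmin_{x\in\X}\{\ip{\nabla f(x_0)}{x}+2L\,D_h(x,x_0)\}$.
\item For $k=0,\dots,K-1$, set $\nu_k=2^{-k}L$ and obtain $y_{k+1}$ from an inner loop of Table~1 with
\[
y=y_k,\qquad F_i=f_i+\nu_kD_h(\cdot,x_0),\qquad L'=2L,\qquad\mu'=\mu+\nu_k .
\]
\item \textbf{Output:} $y_K$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent\textbf{Role of the factor $7/8$:}
The noise at $z$ is controlled by $D_F(z,y)+D_F(y,z)$.
A Euclidean analysis bounds this quantity by the errors of $z$ and $y$, using a triangle inequality that Bregman divergences do not satisfy.
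We shrink the anchor gradient instead, and compare the iterates with a point shifted toward $y$. The noise term then cancels exactly.

\section{Finite Time Analysis and Lower Bounds}\label{sec:main}

\textbf{Notation:}
A \emph{query} at $(i,x)\in[n]\times\X$ returns $f_i(x)$ and $\nabla f_i(x)$.
An algorithm knows $\X$, $h$, $x_0$ and all the constants.
It may choose its queries adaptively and at random, and only queries are counted.
The letters $c,C$ denote positive universal constants.

\subsection{Assumptions and Intermediate Lemmas}
\begin{assumption}\label{a:rel}
The functions $h,f_1,\dots,f_n$ are continuously differentiable on a neighborhood of $\X$ and satisfy~\eqref{eq:rel}.
\end{assumption}
\begin{assumption}\label{a:min}
The function $f$ has a minimizer $x^\star$ on $\X$ with $D_h(x^\star,x_0)\le D$.
\end{assumption}
\begin{assumption}\label{a:cond}
For some norm and all $x,y\in\X$, we have $\frac12\|x-y\|^2\le D_h(x,y)\le\frac\chi2\|x-y\|^2$.
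\end{assumption}
Assumption A\ref{a:cond} defines $\chi$ and makes all the minimizations above well posed.
Beyond this, we use only its consequence
\begin{equation}\label{eq:scaling}
D_h\big(y+s(z-y),\,y+s(x-y)\big)\le\chi s^2D_h(z,x),\qquad s\in[0,1].
\end{equation}
The first lemma says that the dilated kernel is larger than $h$ by only a logarithmic factor.
\begin{lemma}\label{lem:R}
Assume A\ref{a:cond} and write $R=R_{y,\rho}$. For all $x,z\in\X$, we have $0\le R(x)\le\Lambda_\rho D_h(x,y)$ and
\[
D_R(z,x)\ge\sum_{j=0}^{\infty}\theta^{-j}D_h\big(y+\theta^j(z-y),\,y+\theta^j(x-y)\big).
\]
\end{lemma}
The second is our substitute for cocoercivity.
\begin{lemma}\label{lem:key}
Assume A\ref{a:cond}, and let $g$ be continuously differentiable with $0\le D_g\le L'D_h$ on $\X$.
For $x,y,z\in\X$, write $a=\nabla g(x)-\nabla g(y)$ and $R=R_{y,\rho}$. Then
\begin{align}
\ip{a}{x-z}&\le\rho\,\ip{a}{x-y}+L'D_R(z,x),\label{eq:key1}\\
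|\ip{a}{x-z}|&\le2\rho\,\ip{a}{x-y}+L'D_R(z,x).\label{eq:key2}
\end{align}
\end{lemma}

\subsection{Global Convergence of the Dilated and Minibatch Methods}
Let $0<\eps\le LD$ and $K:=\lceil\log_2(4LD/\eps)\rceil$, and recall $N$ from~\eqref{eq:N}.
\begin{theorem}\label{thm:dil}
Assume A\ref{a:rel}--A\ref{a:cond}. Algorithm~1 with the dilated loop satisfies $\E f(y_K)-f(x^\star)\le\eps$, and its number of queries is at most
\[
n(K+1)+C\,N\log(e\chi).
\]
\end{theorem}
When only the mirror step of $h$ is practical, the minibatch loop applies.
\begin{theorem}\label{thm:mb}
Assume A\ref{a:rel}--A\ref{a:cond}. Algorithm~1 with the minibatch loop satisfies $\E f(y_K)-f(x^\star)\le\eps$.
It takes at most $CN$ mirror steps, and its number of queries is at most
\[
n(K+1)+C\,N\min\{\kappa,LD/\eps\}\log(e\chi).
\]
\end{theorem}

\subsection{Optimality}
\begin{theorem}\label{thm:low}
Let $n\ge1$, $\min\{\kappa,LD/\eps\}\ge2^{15}$ and $\chi\ge N^{33}$.
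There exist $\X$, $h$ and $x_0$ satisfying A\ref{a:cond}, in dimension at most $\chi^2$, with the following property.
For every randomized algorithm that makes fewer than
\[
c\,N\min\{n,\log\chi\}
\]
queries and returns $\hat x\in\X$, there are $f_1,\dots,f_n$ satisfying A\ref{a:rel}--A\ref{a:min} for which $\E f(\hat x)-f(x^\star)>\eps$.
\end{theorem}
Let $Q^\star$ be the smallest query budget that guarantees expected error at most $\eps$ on all problems satisfying A\ref{a:rel}--A\ref{a:cond}, in all dimensions.
\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:low},
\[
c\,\big(n+N\min\{n,\log\chi\}\big)\le Q^\star\le C\,\big(n\log(LD/\eps)+N\min\{n,\log\chi\}\big).
\]
If moreover $\log\chi\ge n$, then $c\,nN\le Q^\star\le C\,nN$.
\end{corollary}

\noindent\textbf{Remarks:}
(i) Each full gradient in~\eqref{eq:bgd} can be replaced by about $\min\{n,\log\chi\}$ component gradients, and not by fewer.
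(ii) A guarantee that depends only on $n,L,\mu,D$ and $\eps$ must hold for every $\chi$, so it cannot improve on $nN$. Some assumption on the kernel or the dimension is thus unavoidable.
(iii) Theorem~\ref{thm:low} needs a lower bound on $\chi$, since Euclidean acceleration applies when $\chi$ is small. We have not optimized the exponent $33$ or the other constants.

\section{Proof Sketches}\label{sec:sketch}
This section states the auxiliary lemmas and explains how they combine. The details are in the Appendix.

\subsection{Proof of Theorem~\ref{thm:dil}}
For a comparator $u\in\X$, we measure progress within an epoch by
\[
\Psi_u(x):=\ip{\nabla F(x)}{x-u}=F(x)-F(u)+D_F(u,x).
\]
This quantity controls both the error of $x$ and its quality as the next anchor.
\begin{lemma}\label{lem:epoch1}
For all fixed $u,y\in\X$, the dilated loop satisfies
\begin{equation}\label{eq:epoch}
\E\,\Psi_u(y^+)\le\tfrac18\Psi_u(y)+\tfrac{\mu'}8D_h(u,y).
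\end{equation}
\end{lemma}
The proof is the regret bound of dual averaging against the point $\frac78u+\frac18y$, with~\eqref{eq:key1} controlling each step.
Taking $u=x^\star$, each epoch divides a potential by four and adds a bias $\nu_kD$.
The bound on the potential therefore halves at every epoch, and the epoch lengths sum to $O(N\log(e\chi))$.

\subsection{Proof of Theorem~\ref{thm:mb}}
Here the dilated kernel appears only in the analysis.
It bounds the correlation between the minibatch error and any point computed from that minibatch.
\begin{lemma}\label{lem:noise}
Fix $x,y\in\X$. Let $\hat a$ be the average of $\nabla F_i(x)-\nabla F_i(y)$ over $b$ independent uniform indices, and let $z\in\X$ be any function of these indices. For every $r\in(0,1/2]$,
\[
\E\ip{\E\hat a-\hat a}{z}\le\Big(6r+\frac{\kappa'\Lambda_r}{b}\Big)\,\E\big[D_F(z,y)+D_F(x,y)+D_F(z,x)+D_F(y,x)\big].
\]
\end{lemma}
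The four divergences are absorbed by the shrinkage and by the stepsize, which gives the next lemma.
\begin{lemma}\label{lem:epoch2}
For all fixed $u,y\in\X$, the minibatch loop satisfies~\eqref{eq:epoch}.
\end{lemma}
The outer loop is then analyzed as for Theorem~\ref{thm:dil}.

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:hard}
The hard instance hides a path in a layered graph.
A query reveals one symbol of a codeword that names the next node, and it does so only if it puts enough mass on the current node.

Fix integers $k\ge2$, $m\ge64$ and $1\le H\le2^{m/16}$, and set
\[
M=2^m,\qquad\delta=M^{-1/4},\qquad\beta=2+\lceil4m/n\rceil,\qquad w_t=(1-1/k)^t .
\]
Choose maps $c_1,\dots,c_n:[M]\to\{0,1\}^\beta$ such that
\begin{equation}\label{eq:code}
\#\{i:c_i(q)\ne c_i(q')\}\ge n/2\qquad\text{for all }q\ne q'.
\end{equation}
Such maps exist. Indeed, random maps fail on a given pair with probability at most $2^n2^{-\beta n/2}\le M^{-2}$, and there are fewer than $M^2$ pairs.

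A path is a sequence $\pi\in[M]^H$, with the convention $\pi_0=1$. In layer $t$ it uses the edge $(\pi_{t-1},\pi_t)$.
Let $\X\subset\mathbb{R}^{HM^2}$ be the convex hull of the edge incidence vectors of all paths.
For $x\in\X$, we write $x_t(p,q)$ for the mass of an edge, $x_t(q)=\sum_px_t(p,q)$ for the mass of a node, and $x(B)$ for the mass of a set of edges.
The kernel is a shifted entropy,
\[
h(x)=\sum_{t=1}^Hw_t\sum_{p,q}\psi\big(x_t(p,q)\big),\qquad\psi(s)=\Big(s+\frac\delta M\Big)\log\Big(1+\frac{Ms}{\delta}\Big)-s,
\]
and $x_0$ is its minimizer on $\X$.
Let $\varphi(s)=s\log(s/\delta)-s+\delta$ for $s\ge\delta$, and $\varphi(s)=0$ for $s\le\delta$.
Given a hidden path $\pi^\star$, let $B_{t,i}$ be the set of edges $(\pi^\star_{t-1},q)$ of layer $t$ with $c_i(q)\ne c_i(\pi^\star_t)$. Define
\begin{equation}\label{eq:hard}
g_i(x)=\sum_{t=1}^Hw_t\,\varphi\big(x(B_{t,i})\big),\qquad f_i=\frac L4\,g_i+\mu h .
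\end{equation}
\begin{lemma}\label{lem:reg}
If $\mu\le L/2$, this instance satisfies A\ref{a:rel}, it satisfies A\ref{a:cond} with $\chi=M^2$, and $D_h(x,x_0)\le2k\log M$ on $\X$.
\end{lemma}
\begin{lemma}\label{lem:hide}
Let $\pi^\star$ be uniform. If an algorithm makes fewer than $H\min\{m,n\}/14$ queries, then its output satisfies $\hat x_H(\pi^\star_H)\le\delta$ with probability at least $1/2$.
\end{lemma}
\begin{lemma}\label{lem:gap}
If $\mu k\le L/512$ and $x\in\X$ satisfies $x_H(\pi^\star_H)\le\delta$, then $f(x)-\min_\X f\ge Lw_H(\log M)/512$.
\end{lemma}
The theorem follows by taking $m$ of order $\log\chi$, $k$ of order $\min\{\kappa,LD/\eps\}$, and $H$ of order $N$.

\section{Applications}\label{sec:app}
The usual kernels have $\chi=\infty$ on their natural domain.
Truncating the domain makes $\chi$ polynomial in $d$ and $1/\eps$, which costs only a logarithm in Theorem~\ref{thm:dil}.
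Below, $\Delta_d$ is the probability simplex with $d\ge2$, and $x_0$ is its center.

\subsection{Mixture Weights and Poisson Likelihoods}
\noindent\textbf{Model:}
Let $f_i(x)=-\log\ip{v_i}{x}$ on $\Delta_d$, with nonzero $v_i\in\mathbb{R}^d_+$.
This is the negative log-likelihood of the weights of a mixture with known components.
It also describes portfolio selection and normalized Poisson inverse problems.

\medskip\noindent\textbf{Model assumptions:}
Take $h(x)=-\sum_j\log x_j$ and $\X=\{x\in\Delta_d:x_j\ge\eps/(2d)\text{ for all }j\}$, with $\eps\le1$.
For a direction $\xi$ and the probability weights $p_j=v_{ij}x_j/\ip{v_i}{x}$,
\[
\xi^\top\nabla^2f_i(x)\,\xi=\Big(\sum_jp_j\,\xi_j/x_j\Big)^2\le\sum_j\xi_j^2/x_j^2=\xi^\top\nabla^2h(x)\,\xi .
\]
Thus $L=1$ and $\mu=0$ are valid, as are $\chi=(2d/\eps)^2$ and $D=d\log(2/\eps)$.
For $x\in\Delta_d$, the point $(1-\eps/2)x+(\eps/2)x_0$ lies in $\X$ and has value at most $f(x)-\log(1-\eps/2)\le f(x)+\eps$.

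\medskip\noindent\textbf{Complexity:}
Theorem~\ref{thm:dil} gives expected error $2\eps$ over $\Delta_d$ after
\[
O\Big(n\log\frac{2d}\eps+\frac d\eps\log^2\frac{2d}\eps\Big)
\]
queries, with no further condition on the data.
Each step minimizes a separable function under box constraints and one linear constraint.
For comparison, with the same kernel and up to logarithms, the method~\eqref{eq:bgd} needs $nd/\eps$ queries, and the stochastic dual averaging of \citet{tsai} needs $d/\eps^2$.

\subsection{The Entropy Kernel}
Let $h(x)=\sum_jx_j\log x_j$, so that $D=\log d$.
Suppose that $f(x_0)-\min f\le\Gamma$ with $\Gamma\ge\eps$.
Restricting to $x_j\ge\eps/(d\Gamma)$ loses at most $\eps$ by convexity, and gives $\chi=d\Gamma/\eps$.
Theorem~\ref{thm:dil} then replaces each full gradient by $O(\log(d\Gamma/\eps))$ component gradients.
This number cannot be made independent of the dimension.
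\begin{proposition}\label{prop:ent}
For all integers $n,H\ge1$ there is a dimension $d$ with the following property.
For every randomized algorithm making fewer than $nH/14$ queries, there are convex, continuously differentiable $f_1,\dots,f_n$, with each $Lh-f_i$ convex on $\Delta_d$, for which
$\E f(\hat x)-\min_{\Delta_d}f\ge L(\log d)/(64H)$.
\end{proposition}
The full-batch method reaches error $L(\log d)/H$ with $nH$ queries, so it is optimal in that dimension up to a constant factor.

\section{Conclusion}
For convex finite sums under relative smoothness, the price of variance reduction is the logarithm of the condition number of the kernel.
The dilated kernel attains this price, and no algorithm avoids it once $\chi$ is polynomially large.
Our bounds leave a logarithmic gap on the additive term $n$, and they assume that the mirror subproblems are solved exactly.
We do not know whether the rate of Theorem~\ref{thm:dil} can be reached using only mirror steps of $h$.

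\appendix

\section{Proofs for the Dilated and Minibatch Methods}

We repeatedly use the three-point identity
\begin{equation}\label{eq:three}
\ip{\nabla g(p)-\nabla g(q)}{w-p}=D_g(w,q)-D_g(w,p)-D_g(p,q).
\end{equation}
Combined with first-order optimality, it shows that $p=\argmin_{x\in\X}\{\ip{v}{x}+\lambda D_h(x,q)\}$ satisfies
\begin{equation}\label{eq:prox}
\ip{v}{p-w}\le\lambda\big[D_h(w,q)-D_h(w,p)-D_h(p,q)\big]\qquad\text{for all }w\in\X.
\end{equation}
All random variables in this section take finitely many values.

\subsection{Proofs of Lemmas~\ref{lem:R} and~\ref{lem:key}}
In both proofs we translate the space so that $y=0$.

\begin{proof}[Proof of Lemma~\ref{lem:R}]
The function $D_h(\cdot,0)$ is convex and vanishes at $0$, so $D_h(\theta^jx,0)\le\theta^jD_h(x,0)$. This gives the first claim.
By the chain rule,
\[
D_R(z,x)=D_h(z,x)+\sum_{j<J}\theta^{-j}D_h(\theta^jz,\theta^jx).
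\]
By~\eqref{eq:scaling} and $\theta^J\le e^{-\rho J}\le\rho/\chi$, the remaining terms of the series satisfy
\[
\sum_{j\ge J}\theta^{-j}D_h(\theta^jz,\theta^jx)\le\frac{\chi\theta^J}{\rho}D_h(z,x)\le D_h(z,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $a^{(j)}=\nabla g(\theta^jx)-\nabla g(\theta^{j+1}x)$. By continuity of $\nabla g$, we have $\sum_{j\ge0}a^{(j)}=a$.
Since $0\le D_g\le L'D_h$, the right side of~\eqref{eq:three} is at most $L'D_h(w,q)$.
Applying this to $(p,q,w)=(\theta^{j+1}x,\theta^jx,\theta^jz)$ and to $(p,q,w)=(\theta^jx,\theta^{j+1}x,\theta^{j+1}z)$ gives
\[
\ip{a^{(j)}}{\theta x-z}\le\frac{L'D_h(\theta^jz,\theta^jx)}{\theta^{j}},\qquad
\ip{a^{(j)}}{z-x/\theta}\le\frac{L'D_h(\theta^{j+1}z,\theta^{j+1}x)}{\theta^{j+1}} .
\]
Summing over $j\ge0$ and using Lemma~\ref{lem:R}, we obtain
\[
\ip{a}{x-z}\le\rho\ip{a}{x}+L'D_R(z,x),\qquad\ip{a}{z-x}\le\frac\rho\theta\ip{a}{x}+L'D_R(z,x).
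\]
The first inequality is~\eqref{eq:key1}. The two together give~\eqref{eq:key2}, because $\ip{a}{x}\ge0$ and $\theta\ge1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch1}}
\begin{proof}
Let $\rho=1/8$, $\theta=7/8$, $R=R_{y,\rho}$ and $v=\theta\nabla F(y)$.
The iterate $z_t$ minimizes
\[
P_t(z):=\Big\langle tv+\sum_{s<t}a_s,\,z\Big\rangle+L'R(z)
\]
on $\X$, so $P_t(z)\ge P_t(z_t)+L'D_R(z,z_t)$ for all $z\in\X$.
Inequality~\eqref{eq:key1} with $g=F_{i_t}$ and $x=z_t$ then gives
\begin{equation}\label{eq:ftrl}
P_t(z)+\ip{a_t}{z}\ge P_t(z_t)+\ip{a_t}{z_t}-\rho\ip{a_t}{z_t-y}.
\end{equation}
For $t<T$ we take $z=z_{t+1}$, so that the left side equals $P_{t+1}(z_{t+1})-\ip{v}{z_{t+1}}$.
For $t=T$ we take $z=w:=\theta u+\rho y$.
Summing these inequalities and using $P_1(z_1)\ge\ip{v}{z_1}$ yields
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\big[\ip{a_t+v}{z_t-w}-\rho\ip{a_t}{z_t-y}\big]\le L'R(w).
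\end{equation}
The index $i_t$ is independent of $z_t$. Hence the conditional expectation of the $t$-th bracket is
\[
\ip{\nabla F(z_t)-\rho\nabla F(y)}{(z_t-u)-\rho(y-u)}-\rho\ip{\nabla F(z_t)-\nabla F(y)}{(z_t-u)-(y-u)} .
\]
The cross terms cancel, and this expression equals $\theta\Psi_u(z_t)-\rho\theta\Psi_u(y)$.
By convexity and Lemma~\ref{lem:R}, $R(w)\le\theta R(u)\le\theta\Lambda_\rho D_h(u,y)$.
Taking expectations in~\eqref{eq:regret} and dividing by $\theta T$ gives
\[
\E\Psi_u(y^+)\le\rho\Psi_u(y)+\frac{L'\Lambda_\rho}{T}D_h(u,y).
\]
The choice of $T$ ensures $L'\Lambda_\rho/T\le\mu'/8$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:epoch2}}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $i_1,\dots,i_b$ be the indices and $a_s=\nabla F_{i_s}(x)-\nabla F_{i_s}(y)$.
Define the $\X$-valued martingales $\zeta_s=\E[z\mid i_1,\dots,i_s]$ and $p_s=(\zeta_s+x+y)/3$.
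Since $a_s$ is independent of $p_{s-1}$, we have $\E\ip{\E a_s-a_s}{p_b}=\E\ip{a_s}{p_{s-1}-p_s}$. Therefore
\begin{equation}\label{eq:doob}
\E\ip{\E\hat a-\hat a}{z}=\frac3b\sum_{s=1}^b\E\ip{a_s}{p_{s-1}-p_s}.
\end{equation}
Write $a_s=[\nabla F_{i_s}(p_{s-1})-\nabla F_{i_s}(y)]-[\nabla F_{i_s}(p_{s-1})-\nabla F_{i_s}(x)]$.
We apply~\eqref{eq:key2} with parameter $r$ to each bracket, with anchors $y$ and $x$ respectively.
After averaging over $i_s$, this gives
\begin{equation}\label{eq:two}
\E\ip{a_s}{p_{s-1}-p_s}\le\sum_{v\in\{x,y\}}\E\big[2r\ip{\nabla F(p_{s-1})-\nabla F(v)}{p_{s-1}-v}+L'D_{R_{v,r}}(p_s,p_{s-1})\big].
\end{equation}
Consider $v=y$. The function $G=D_F(\cdot,y)$ is convex and nonnegative, so $\ip{\nabla G(p)}{p-y}\le2G(p+\frac12(p-y))$ whenever both points lie in $\X$.
Since $p_{s-1}+\frac12(p_{s-1}-y)=(\zeta_{s-1}+x)/2$, Jensen's inequality gives
\[
\E\ip{\nabla F(p_{s-1})-\nabla F(y)}{p_{s-1}-y}\le W_y:=\E D_F(z,y)+D_F(x,y).
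\]
Next, the martingale property, Lemma~\ref{lem:R} and $D_h\le D_F/\mu'$ give
\[
\sum_{s=1}^b\E D_{R_{y,r}}(p_s,p_{s-1})=\E R_{y,r}(p_b)-R_{y,r}(p_0)\le\Lambda_r\E D_h(p_b,y)\le\frac{\Lambda_r}{3\mu'}W_y .
\]
The case $v=x$ is symmetric. Inserting these bounds in~\eqref{eq:two} and~\eqref{eq:doob} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch2}]
Let $\rho=1/8$, $\theta=7/8$ and $w=\theta u+\rho y$.
The conditional mean of $\theta\nabla F(y)+\hat a_t$ is $\nabla F(z_t)-\rho\nabla F(y)$.
Expanding the divergences shows that
\begin{align*}
\ip{\nabla F(z_t)-\rho\nabla F(y)}{z_{t+1}-w}
={}&\theta\big[F(z_{t+1})-F(u)+D_F(u,z_t)\big]-\rho\theta\Psi_u(y)\\
&+\rho\big[D_F(y,z_t)+D_F(z_{t+1},y)\big]-D_F(z_{t+1},z_t).
\end{align*}
We use~\eqref{eq:prox}, and Lemma~\ref{lem:noise} conditionally on $z_t$ with $r=1/192$.
They bound the expectation of the left side by
\begin{align*}
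&2L'\,\E\big[D_h(w,z_t)-D_h(w,z_{t+1})-D_h(z_{t+1},z_t)\big]\\
&\qquad+\frac\rho2\,\E\big[D_F(z_{t+1},y)+D_F(z_t,y)+D_F(z_{t+1},z_t)+D_F(y,z_t)\big].
\end{align*}
Now sum over $t=0,\dots,T-1$.
Since $z_0=y$, we have $\sum_tD_F(z_t,y)\le\sum_tD_F(z_{t+1},y)$. We also have $(1+\rho/2)D_F\le2L'D_h$.
All the noise terms are thus absorbed, and
\begin{equation}\label{eq:mbsum}
\theta\sum_{t=0}^{T-1}\E\big[F(z_{t+1})-F(u)+D_F(u,z_t)\big]\le T\rho\theta\Psi_u(y)+2L'\big[D_h(w,y)-\E D_h(w,z_T)\big].
\end{equation}
It remains to shift the index of $D_F(u,z_t)$.
The quantity $\theta D_F(u,z)+\rho D_F(y,z)-D_F(w,z)$ does not depend on $z$. Comparing $z=z_T$ with $z=z_0$ gives
\[
\theta D_F(u,z_T)-\theta D_F(u,z_0)\le D_F(w,z_T)\le L'D_h(w,z_T).
\]
Adding the expectation of this to~\eqref{eq:mbsum} and using $D_h(w,y)\le\theta D_h(u,y)$, we get
$\E\Psi_u(y^+)\le\rho\Psi_u(y)+(2L'/T)D_h(u,y)$. Finally, $2L'/T\le\mu'/8$.
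\end{proof}

\subsection{Proofs of Theorems~\ref{thm:dil} and~\ref{thm:mb}}
\begin{proof}
In epoch $k$, the functions $F_i$ satisfy~\eqref{eq:rel} with $L'=2L$ and $\mu'=\mu+\nu_k$. Define
\[
\Phi_k(x):=\ip{\nabla f(x)}{x-x^\star}+\nu_k\big[D_h(x^\star,x)+D_h(x,x_0)\big].
\]
Then $\Phi_{k+1}\le\Phi_k$, and
\begin{equation}\label{eq:Phi}
\Phi_k(x)\ge f(x)-f(x^\star)+(\mu+\nu_k)D_h(x^\star,x).
\end{equation}

\emph{Initialization.} By~\eqref{eq:prox} and~\eqref{eq:three},
\begin{align*}
\ip{\nabla f(x_0)}{y_0-x^\star}&\le2L\big[D-D_h(x^\star,y_0)-D_h(y_0,x_0)\big],\\
\ip{\nabla f(y_0)-\nabla f(x_0)}{y_0-x^\star}&\le L\big[D_h(x^\star,y_0)+D_h(y_0,x_0)\big].
\end{align*}
Their sum gives $\Phi_0(y_0)\le2LD$.

\emph{Recursion.} By~\eqref{eq:three}, the function $\Psi_{x^\star}$ of epoch $k$ equals $\Phi_k-\nu_kD_h(x^\star,x_0)$.
For either inner loop, \eqref{eq:epoch} and~\eqref{eq:Phi} therefore give
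\[
\E\Phi_{k+1}(y_{k+1})\le\E\Phi_k(y_{k+1})\le\tfrac14\E\Phi_k(y_k)+\nu_kD .
\]
By induction, $\E\Phi_k(y_k)\le4\nu_kD$ for all $k$. Hence $\E f(y_K)-f(x^\star)\le4\cdot2^{-K}LD\le\eps$.

\emph{Cost.} Let $\kappa_k=2L/(\mu+\nu_k)\ge1$. Since $\nu_K\ge\eps/(8D)$, we have $\kappa_k\le8\min\{\kappa,LD/\eps\}$ for $k<K$.
Comparing $\kappa_k$ with an integral over $[\nu_{k+1},\nu_k]$ gives
\[
\sum_{k<K}\kappa_k\le\frac2{\log2}\int_{\eps/(8D)}^\infty\frac{L\,d\nu}{\nu(\mu+\nu)}\le24N .
\]
Here the integral equals $8N$ if $\mu=0$, and $\kappa\log(1+8\mu D/\eps)\le8N$ otherwise.
The full gradients cost $n(K+1)$ queries.
In addition, epoch $k$ makes $O(\kappa_k\log(e\chi))$ queries with the dilated loop.
With the minibatch loop, it takes $O(\kappa_k)$ steps and makes $O(\kappa_k^2\log(e\chi))$ queries.
Summing over $k$ proves both theorems.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proofs of the Auxiliary Lemmas}
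The function $\psi$ satisfies $\psi(0)=0$ and $\psi''(s)=(s+\delta/M)^{-1}$, and $0\le\psi'\le2\log M$ on $[0,1]$.
The function $\varphi$ is convex and nondecreasing. Its derivative is Lipschitz, with $\varphi''(s)=s^{-1}\mathbf 1\{s>\delta\}$ almost everywhere.
Its tangent at $\sqrt\delta$ gives
\begin{equation}\label{eq:tangent}
\varphi(s)\ge\frac{\log M}8\,s-\sqrt\delta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $B$ be a set of at most $M$ edges, $x\in\X$, and $\xi$ a direction. By the Cauchy--Schwarz inequality,
\[
\varphi''(x(B))\,\xi(B)^2\le\varphi''(x(B))\,\big(x(B)+\delta\big)\sum_{e\in B}\psi''(x_e)\xi_e^2\le2\sum_{e\in B}\psi''(x_e)\xi_e^2 .
\]
Each $g_i$ has one such term per layer. Integrating along a segment gives $0\le D_{g_i}\le2D_h$, and A\ref{a:rel} follows.
On $[0,1]$, the function $\psi''$ varies by a factor $1+M/\delta\le M^2$. This gives A\ref{a:cond} for a weighted Euclidean norm.
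Finally, $x_0$ minimizes $h\ge0$ on $\X$ and each layer has mass one. Thus
$D_h(x,x_0)\le h(x)\le2\log M\sum_tw_t\le2k\log M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\tau=1+\lfloor m/(2\beta)\rfloor$. Since $3\le\beta\le3+4m/n$, we have $\min\{m,n\}/14\le\tau\le m$.
Fix the random seed of the algorithm and regard its output as a last query point.
There are at most $H\tau$ points, which we group into consecutive blocks of length $\tau$.

Consider an \emph{ideal run}, in which the queries of block $t$ are answered with the sum in~\eqref{eq:hard} truncated after layer $t$.
Call a point $x$ of block $t$ \emph{lucky} if $x_{t'}(\pi^\star_{t'})>\delta$ for some $t'\in\{t,\dots,H\}$.

Fix a position in block $t$ and condition on $\pi^\star_1,\dots,\pi^\star_{t-1}$.
This determines all the answers of the earlier blocks.
Within block $t$, the answer to a query $(i,x)$ is determined by the $\beta$ bits $c_i(\pi^\star_t)$.
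At most $\tau-1$ such answers precede the position considered.
The point at that position therefore belongs to a fixed set of at most $2^{\beta(\tau-1)}\le\sqrt M$ candidates.
In each layer, a candidate gives mass larger than $\delta$ to at most $1/\delta=M^{1/4}$ nodes.
Each $\pi^\star_{t'}$ with $t'\ge t$ is still uniform on $[M]$, so the point is lucky with probability at most $HM^{-1/4}$.
A union bound over the positions shows that the ideal run has a lucky point with probability at most
\[
H^2\tau M^{-1/4}\le m\,2^{-m/8}\le1/2 .
\]

Suppose that it has none. For a point $x$ of block $t$ and any $t'>t$, we have $x(B_{t',i})\le x_{t'-1}(\pi^\star_{t'-1})\le\delta$.
The truncated terms and their gradients then vanish at $x$.
By induction on the queries, the true run coincides with the ideal one. Its output is not lucky, so $\hat x_H(\pi^\star_H)\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
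Write $x$ as the mean incidence vector of a random path $\pi$.
Let $\sigma$ be the first $t$ with $\pi_t\ne\pi^\star_t$, and $\sigma=\infty$ if there is none. Define
\[
p_t=\PP(\sigma=t),\qquad p_{t,i}=\PP\big(\sigma=t,\ c_i(\pi_t)\ne c_i(\pi^\star_t)\big),\qquad\mathcal T=\{t\le H:p_t\ge\sqrt\delta\}.
\]
By~\eqref{eq:code}, $\frac1n\sum_ip_{t,i}\ge p_t/2$.
Moreover $\PP(\sigma=\infty)\le\delta$ and $H\sqrt\delta\le M^{-1/16}\le1/16$, so $\sum_{t\in\mathcal T}p_t\ge1/2$.
Let $x'\in\X$ be obtained by replacing $\pi$ with $\pi^\star$ on the event $\{\sigma\in\mathcal T\}$. Only the edges of $\pi^\star$ gain mass.

No set $B_{t,i}$ contains an edge of $\pi^\star$, so no term of $g_i$ increases.
For $t\in\mathcal T$, we have $x(B_{t,i})-x'(B_{t,i})\ge p_{t,i}$.
Since $\varphi$ is convex and nondecreasing with $\varphi(0)=0$, it follows that $\varphi(x(B_{t,i}))-\varphi(x'(B_{t,i}))\ge\varphi(p_{t,i})$.
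Using~\eqref{eq:tangent} and $\log M\ge32$, we obtain
\[
\frac1n\sum_i\big[g_i(x)-g_i(x')\big]\ge\sum_{t\in\mathcal T}w_t\Big(\frac{\log M}{16}p_t-\sqrt\delta\Big)\ge\frac{\log M}{32}\sum_{t\in\mathcal T}w_tp_t .
\]
The edge of $\pi^\star$ in layer $t'$ gains mass at most $\sum_{t\in\mathcal T,\,t\le t'}p_t$.
Since $0\le\psi'\le2\log M$ and $\sum_{t'\ge t}w_{t'}\le kw_t$,
\[
h(x')-h(x)\le2k\log M\sum_{t\in\mathcal T}w_tp_t .
\]
Combining the two bounds,
\[
f(x)-f(x')\ge\Big(\frac L{128}-2\mu k\Big)\log M\sum_{t\in\mathcal T}w_tp_t\ge\frac{Lw_H\log M}{512}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $A=LD/\eps$, and choose
\[
k=\big\lfloor2^{-14}\min\{\kappa,A\}\big\rfloor\ge2,\qquad s=\frac{A}{2^{14}k}\ge1,\qquad H=k\lfloor\log_4(4s)\rfloor,\qquad m=\lfloor\log_4\chi\rfloor .
\]
If $A\le\kappa$, then $s<2$, $H=k$ and $A\log2\le N\le A$.
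If $A>\kappa$, then $A/\kappa\le s\le2A/\kappa$ and $N=\kappa\log(1+A/\kappa)$.
In both cases, $cN\le H\le N$ and $N\ge2^{14}$.
Since $\chi\ge N^{33}$, we have $M\ge\sqrt\chi/2\ge N^{16}$. Hence $m\ge64$ and $H\le2^{m/16}$.
We also have $M^2\le\chi$ and $\mu k\le L/512$, and the dimension is $HM^2\le\chi^2$.

Multiply $h$ and all the $f_i$ of Section~\ref{sec:hard} by $D/(2k\log M)$.
This preserves $L$, $\mu$ and $\chi$, so A\ref{a:rel}--A\ref{a:cond} hold by Lemma~\ref{lem:reg}.
Suppose that the algorithm makes fewer than $H\min\{m,n\}/14$ queries, a number that is at least $cN\min\{n,\log\chi\}$.
Since $k\ge2$, we have $w_H\ge4^{-H/k}\ge1/(4s)$.
For a uniform $\pi^\star$, Lemmas~\ref{lem:hide} and~\ref{lem:gap} give
\[
\E\big[f(\hat x)-f(x^\star)\big]\ge\frac12\cdot\frac{LDw_H}{1024\,k}\ge\frac{LD}{2^{13}ks}=2\eps .
\]
Some fixed path $\pi^\star$ therefore yields expected error at least $2\eps$.
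\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bounds follow by running the better of~\eqref{eq:bgd} and the method of Theorem~\ref{thm:dil}.
In view of Theorem~\ref{thm:low}, it remains to show that $Q^\star>n/2$.
Take $\X=\mathbb{R}$, $h(x)=x^2/2$ and $x_0=0$.
Let $f_i=Lh$, except for one uniformly random index, to which we add $\pm nL\sqrt{2D}\,x$ with a random sign.
Then $x^\star=\mp\sqrt{2D}$, and A\ref{a:rel}--A\ref{a:cond} hold.
An algorithm with at most $n/2$ queries misses that index with probability at least $1/2$.
In that case its error, averaged over the sign, is at least $LD$. The expected error is thus at least $LD/2>\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ent}}
\begin{proof}
Take an integer $m\ge\max\{n,64,16\log_2H\}$, and keep $M$, $\delta$, $\varphi$ and the maps $c_i$ of Section~\ref{sec:hard}.
Let $d=M^H$ and view $x\in\Delta_d$ as the law of a random path $\pi$, with $x_t(q)=\PP(\pi_t=q)$.
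With $\sigma$ as in the proof of Lemma~\ref{lem:gap}, define
\[
B_{t,i}=\{\pi:\ \sigma=t,\ c_i(\pi_t)\ne c_i(\pi^\star_t)\},\qquad f_i(x)=L\sum_{t=1}^H\varphi\big(x(B_{t,i})\big).
\]
For a fixed $i$ these sets are disjoint, and $\varphi''(x(B))\,\xi(B)^2\le\sum_{\pi\in B}\xi_\pi^2/x_\pi$ when $x$ has positive entries.
Thus $f_i$ and $Lh-f_i$ are convex on $\Delta_d$. Moreover $f\ge0$, with equality at the vertex $\pi^\star$.

The proof of Lemma~\ref{lem:hide} uses two properties of $B_{t,i}$: it is determined by $\pi^\star_1,\dots,\pi^\star_{t-1}$ and $c_i(\pi^\star_t)$, and $x(B_{t,i})\le x_{t-1}(\pi^\star_{t-1})$ for $t\ge2$.
Both hold here.
After fewer than $nH/14$ queries, we therefore have $\hat x_H(\pi^\star_H)\le\delta$ with probability at least $1/2$.
On that event, \eqref{eq:code} and~\eqref{eq:tangent} give
\[
f(\hat x)\ge L\Big(\frac{\log M}{16}(1-\delta)-H\sqrt\delta\Big)\ge\frac{L\log M}{32}=\frac{L\log d}{32H}.
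\]
Averaging over $\pi^\star$ proves the claim.
\end{proof}

\end{document}
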